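# The Sharp Width Threshold for the Kernel Regime of Neural Nets with Hadamard Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide polynomial neural networks (PNNs) trained by gradient descent behave like kernel regression with the neural tangent kernel (NTK). For degree $N$, the existing guarantee needs width $N^{(2+o(1))N}$ already at initialization, and it leaves the width needed during training unspecified. We show that the necessary and sufficient width is
$$m=\exp\big((2-\gamma)N+\Theta(\sqrt N)\big),$$
where $\gamma$ is Euler's constant and $e^{2-\gamma}\approx4.149$. Above this threshold, gradient descent on all layers converges linearly, the empirical kernel stays close to the NTK, and the predictions follow kernel regression at all times. This guarantee is nonasymptotic and does not depend on the input dimension. For widths $e^{\alpha N}$ with $\log2<\alpha<2-\gamma$, the equivalence fails even for one training point. A single neuron fits the label, the kernel grows by an exponential factor, and the prediction at a nearby unseen input remains random.

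## 1 Introduction

The NTK (Jacot et al., 2018) reduces the training of a wide network to kernel regression. A conclusion drawn from this kernel applies to a finite network only if the empirical kernel is close to its limit and remains so during training. The required width therefore determines the scope of the theory.

PNNs (Chrysos et al., 2020) combine several branches through Hadamard products. Wu et al. (2022) derived their NTK for every degree $N$. Their central result, in their Theorems 2 and 3, is the equivalence to kernel regression, on which their study of extrapolation and spectral bias rests. At initialization they bound the kernel error by a multiple of $\rho_N\sqrt{\log(2N/\delta)/m}$, with $\rho_N=N^{(1+o(1))N}$. During training they state a drift of order $m^{-1/2}$ beyond an unspecified width. They give no lower bound.

This paper determines how wide a PNN must be. Our contributions are as follows.

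- We prove the equivalence to kernel regression throughout training at width $\exp((2-\gamma)N+O(\sqrt N))$, and we show that this width is necessary (Theorem 2 and Corollary 1).
- We describe training on one point below the threshold. Learning concentrates on one neuron, and the trained predictor itself departs from kernel regression (Theorem 3).
- Under the width assumption of Wu et al., we replace $\rho_N$ by $O(6^{N/2})$, which matches the standard deviation of the empirical kernel (Theorem 1).

## 2 Background

We fix the notation and then review the closest earlier work.

### 2.1 Notation

The training set consists of inputs $\mathcal X=(x_1,\dots,x_n)$ in the unit ball of $\mathbb R^d$ and labels $\mathbf y\in\mathbb R^n$. The degree is $N\ge2$, and $D=N+1$. We write $\sigma(s)=\max(s,0)$ and $\dot\sigma(s)=\mathbb 1\{s>0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{L^p}$ the moment norm, and $\Phi$ the standard normal distribution function. The letter $C$ denotes an absolute constant that may change between occurrences. Finally,
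$$h=2-\gamma,\qquad v=\frac{\pi^2}{2}-4,\qquad M_p=\frac{\Gamma(2p)}{\Gamma(p)},\qquad \omega_p=\frac{M_p^N}{m^{p-1}}.$$

### 2.2 Neural tangent kernel

Du et al. (2019), Lee et al. (2019) and Arora et al. (2019) control finite networks by a bootstrap: a stable kernel makes the residual decay, which keeps the weights near their initial values. We use the same scheme. For fully-connected networks, Hanin and Nica (2020) show that the fluctuations of the kernel are governed by the ratio of depth to width.

A small initial scale can take a network out of the kernel regime (Chizat et al., 2019). In tensor models and homogeneous networks, components then grow one at a time, and the first to blow up dominates (Ge et al., 2021; Kumar and Haupt, 2025; Yarotsky et al., 2026). Those works concern small initialization at a fixed order. Theorem 3 finds this mechanism at the standard initialization, when the degree grows and exponentially many neurons compete.

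### 2.3 Neural networks with Hadamard product

Choraria et al. (2022) computed the NTK of degree-two PNNs and sketched a width estimate. Wu et al. (2022) treated all degrees. We know of no later improvement of their dependence on the degree.

### 2.4 Sums of random products

An average of exponentially many independent products obeys the law of large numbers only above a critical exponent. This is the transition of the random energy model (Derrida, 1981). It was proved for general products by Cranston and Molchanov (2005) and Kabluchko (2009), among others, and it also follows from the importance sampling cutoff of Chatterjee and Diaconis (2018). Theorem 1(c) adapts this known phenomenon to the NTK. Theorem 1(b) follows the way Ahle and Knudsen (2019) apply Latała's inequality to tensor sketches.

These results concern independent summands. Training couples the neurons, and our main contribution is to show that the same exponent governs the trained network.

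## 3 Analysis of polynomial neural networks

Section 3.1 establishes the threshold. Section 3.2 studies predictions outside the training set on both sides of it, and Section 3.3 gives the consequence for spectral bias.

### 3.1 Neural tangent kernel

A neuron has parameters $\theta=(a,w_1,\dots,w_N)\in\mathbb R\times(\mathbb R^d)^N$. The network is
$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m\phi(\theta_j;x),\qquad \phi(\theta;x)=a\prod_{k=1}^N\sqrt2\,\sigma(w_k^\top x),\tag{1}$$
with independent $\mathcal N(0,1)$ parameters at initialization.

The network in Eq. (1) of Wu et al. is $\sqrt2\,m^{-N/2}f$. That prefactor sends the whole kernel to zero as $m\to\infty$, so we remove it in all comparisons. Doing so preserves relative errors and amounts to rescaling the labels and the step size.

Let $G(\theta;x)=D^{-1/2}\nabla_\theta\phi(\theta;x)$. The normalized empirical kernel at time $t$ is
$$\hat K_t(x,x')=\frac1m\sum_{j=1}^m\langle G(\theta_j(t);x),G(\theta_j(t);x')\rangle .$$
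Its mean at initialization is the normalized NTK
$$K(x,x')=\frac{N\langle x,x'\rangle\kappa_1\kappa_2^{N-1}+\kappa_2^N}{N+1},$$
where $\kappa_1=2\mathbb E[\dot\sigma(w^\top x)\dot\sigma(w^\top x')]$, $\kappa_2=2\mathbb E[\sigma(w^\top x)\sigma(w^\top x')]$ and $w\sim\mathcal N(0,I)$. Thus $K(x,x)=1$ on the unit sphere. We write $\hat{\mathbf K}_t$ and $\mathbf K$ for the Gram matrices on $\mathcal X$.

**Theorem 1 (Convergence at initialization).** *Let $\|x\|,\|x'\|\le1$.*

*(a) For $1<p\le2$, we have $\|\hat K_0(x,x')-K(x,x')\|_{L^p}\le2\omega_p^{1/p}$.*

*(b) If $\delta\in(0,1)$ and $m\ge2^{4N-2}\log^{2N-1}(2N/\delta)$, then with probability at least $1-\delta$,*
$$|\hat K_0(x,x')-K(x,x')|\le C\sqrt{\frac{6^N\log(2N/\delta)}{m}}.$$

*(c) If $\|x\|=1$, $N\to\infty$ and $(\log m-hN)/\sqrt{vN}\to s\in[-\infty,\infty]$, then $\hat K_0(x,x)\to\Phi(s)$ in probability.*

**Remark:** For a unit vector $x$,
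$$\operatorname{Var}\hat K_0(x,x)=\frac1m\Big(\frac{N+3}{3(N+1)}\,6^N-1\Big).\tag{2}$$
A second-moment argument therefore cannot go below width $6^N$. At width $5^N$, for example, the kernel converges although its variance diverges exponentially. The proofs are in Appendix B.1.

We now train all parameters on the loss $\frac12\|f(\mathcal X)-\mathbf y\|^2$ with step size $\eta/D$. Writing $\mathbf e_t=f_t(\mathcal X)-\mathbf y$, the update is
$$\theta_j(t+1)=\theta_j(t)-\frac{\eta}{\sqrt{Dm}}\sum_{i=1}^n e_{t,i}\,G(\theta_j(t);x_i).\tag{3}$$
We compare it with kernel gradient descent from the same initial function:
$$f^K_0=f_0,\qquad f^K_{t+1}(z)=f^K_t(z)-\eta K(z,\mathcal X)\big(f_t^K(\mathcal X)-\mathbf y\big).$$
For the step sizes below, this converges to the kernel regression predictor
$$f^K_\infty(z)=f_0(z)+K(z,\mathcal X)\mathbf K^{-1}(\mathbf y-f_0(\mathcal X)).$$

**Theorem 2 (Equivalence to kernel regression).** *There is an absolute constant $C_0$ with the following property. Suppose that $\lambda=\lambda_{\min}(\mathbf K)>0$ and $0<\eta\le2/(\lambda+\lambda_{\max}(\mathbf K))$. Fix $\varepsilon,\delta\in(0,1)$ and $z$ with $\|z\|\le1$, and set*
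$$Q=\frac{n+\|\mathbf y\|^2}{\lambda\delta},\qquad L=\log\frac{C_0Q^8}{\varepsilon^2},\qquad\omega=\min_{1\le p\le3/2}\omega_p .$$
*If*
$$\log m\ \ge\ hN+\sqrt{2vNL}+2L,\tag{4}$$
*then with probability at least $1-\delta$ the following hold for all $t\ge0$:*

*(i) $\|\mathbf e_t\|\le(1-\eta\lambda/2)^t\|\mathbf e_0\|$;*

*(ii) $\|\hat{\mathbf K}_t-\mathbf K\|_F\le\varepsilon$ and $\|\hat{\mathbf K}_t-\hat{\mathbf K}_0\|_F\le CQ^3\omega$;*

*(iii) $|f_t(z)-f_t^K(z)|\le\varepsilon$ and $\|f_t(\mathcal X)-f_t^K(\mathcal X)\|\le\varepsilon$.*

*The same holds for every absolutely continuous solution of the corresponding gradient flow, with $e^{-\lambda t/2}$ in (i).*

**Remark:** Since $\omega\le\omega_{3/2}=(4/\sqrt\pi)^N/\sqrt m$, part (ii) contains the $m^{-1/2}$ drift stated by Wu et al., now with explicit dependence on the degree. Their argument freezes the output layer and treats $\dot\sigma$ as Lipschitz. Ours trains every layer and accounts for the jump of $\dot\sigma$.

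The difficulty is that an exponentially small fraction of the neurons carries the kernel, and these are also the neurons that move the most. We give each neuron its own radius, proportional to a bound on its gradient. We then control the kernel over all these balls using moments of order barely above one. Details are in Appendix B.2.

**Corollary 1 (Sharp threshold).** *Fix distinct unit inputs, their labels, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$, and use any step sizes allowed in Theorem 2. Let $m^*(N)$ be the least width at which $\sup_t\|\hat{\mathbf K}_t-\mathbf K\|_F\le\varepsilon$ with probability at least $1-\delta$. Then*
$$\log m^*(N)=(2-\gamma)N+\Theta(\sqrt N).$$

### 3.2 Extrapolation behavior

Both $f_t$ and $f_t^K$ are positively homogeneous of degree $N$ in the input. Theorem 2 therefore gives
$$|f_t(sz)-f_t^K(sz)|\le\varepsilon s^N\qquad\text{for all }s>0,\ t\ge0.$$
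Above the threshold, the NTK thus predicts the extrapolation of the finite network along the whole ray through $z$.

Kernel regression is unchanged when the kernel is multiplied by a constant. Corollary 1 alone would therefore allow a narrower network to reach the same predictor more slowly. The next theorem excludes this. We use the gradient flow in which a neuron that becomes inactive, and hence has zero gradient, stays where it is.

**Theorem 3 (Failure below the threshold).** *Let $x,\bar x$ be orthonormal, and train (1) by gradient flow on the single pair $(x,1)$. Suppose that $N\to\infty$ and $N^{-1}\log m\to\alpha\in(\log2,h)$. With probability tending to one, the flow converges and $f_\infty(x)=1$. Moreover, there are $\beta,C_\alpha>0$, depending only on $\alpha$, such that the following hold.*

*(i) Let $u_j(t)=m^{-1/2}\phi(\theta_j(t);x)$. For a random index $J$, in probability,*
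$$u_J(\infty)\to1,\qquad\sum_{j\ne J}|u_j(\infty)-u_j(0)|\to0.$$

*(ii) With probability tending to one, $\hat K_0(x,x)\le e^{-\beta N}$ and $\hat K_\infty(x,x)\ge1/18$.*

*(iii) For $z=(\sqrt N\,x+\bar x)/\sqrt{N+1}$ and every $\varepsilon>0$,*
$$\limsup_{N\to\infty}\ \mathbb P\big(|f_\infty(z)-f^K_\infty(z)|\le\varepsilon\big)\le C_\alpha\varepsilon .$$
*The same bound holds with any deterministic sequence in place of $f_\infty^K(z)$.*

**Remark:** Here $\mathbf K=(1)$, so conditioning plays no role in the failure. If instead $\alpha<\log2$, then with probability at least $1-m2^{-N}\to1$ no neuron is active at $x$, and training never starts. The network thus has three phases, separated by the widths $2^N$ and $e^{hN}$. The proof is in Appendix C.

Agreement with the kernel predictor does not imply exact recovery of the target. In particular, the condition in Theorem 6 of Wu et al. is not sufficient as stated: the quadratics $0$ and $x^{(1)}x^{(2)}$ have the same labels on the signed coordinate vectors.

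### 3.3 Spectral analysis

Let $\mathbf g$ be a unit eigenvector of $\mathbf K$ with eigenvalue $\lambda'$. Theorem 2(iii) gives
$$\big|\langle\mathbf g,\mathbf e_t\rangle-(1-\eta\lambda')^t\langle\mathbf g,\mathbf e_0\rangle\big|\le\varepsilon\qquad\text{for all }t.$$
Hence the spectrum of $\mathbf K$ determines the learning speed of each component as soon as (4) holds.

**Remark:** We do not use the bound $\mu_k=\Omega((N^2k)^{-d/2})$ on $\mathbb S^d$ from Theorem 7 of Wu et al. It cannot hold, because $\mu_k$ has multiplicity of order $k^{d-1}$ and the kernel has finite trace. Bietti and Bach (2021) give a general method for computing such decay rates.

## 4 Conclusion

The kernel regime of a degree-$N$ ReLU polynomial network begins at width $\exp((2-\gamma)N+\Theta(\sqrt N))$. At this order, keeping the kernel stable during training costs no more than making it accurate at initialization. At smaller exponential widths, a single neuron can determine what the network learns. NTK-based explanations of high-degree PNNs therefore need very wide networks.

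## Contents of the Appendix

- Appendix A computes the moments of one neuron and states Latała's inequality.
- Appendix B proves Theorems 1 and 2 and Corollary 1.
- Appendix C proves Theorem 3.
- Appendix D discusses limitations.

## A Theoretical background

Let $Z=2\sigma(g)^2$ with $g\sim\mathcal N(0,1)$, and let $Y$ be a product of $N$ independent copies of $Z$. For $p>0$, the duplication formula gives
$$\mathbb EZ^p=\frac{2^{2p-1}\Gamma(p+1/2)}{\sqrt\pi}=M_p .$$
In particular $M_1=1$, $M_{3/2}=4/\sqrt\pi$ and $M_2=6$.

Put $\Lambda(p)=\log M_p$. Then $\Lambda'(p)=\log4+\psi(p+1/2)$, where $\psi$ is the digamma function. Hence $\Lambda'(1)=h$, $\Lambda''(1)=v$, and $\Lambda''$ is positive and decreasing. Using also $\psi\le\log$, we obtain
$$\Lambda(1+t)\le ht+\tfrac12vt^2\quad(t\ge0),\qquad\Lambda'(p)\le\log(4p+2).\tag{5}$$

Since $G(\theta;sx)=s^NG(\theta;x)$ for $s\ge0$, every upper bound below for unit vectors extends to the unit ball, by assigning to each point the bound for its direction. We therefore state the single-neuron estimates for unit vectors.

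For a unit vector $x$, set $b_0=a$ and $b_k=w_k^\top x$ for $k\ge1$. Let $\varphi_0(s)=s$, and $\varphi_k=\sqrt2\sigma$ for $k\ge1$. For $0\le\ell\le N$, define
$$P_\ell(\theta;x)=\dot\varphi_\ell(b_\ell)\prod_{k\ne\ell}\varphi_k(b_k).$$
With $c_0=1$ and $c_\ell=\langle x,x'\rangle$ for $\ell\ge1$,
$$\langle G(\theta;x),G(\theta';x')\rangle=\frac1D\sum_{\ell=0}^Nc_\ell P_\ell(\theta;x)P_\ell(\theta';x').\tag{6}$$

**Lemma 1.** *At initialization, every $P_\ell(\theta;x)^2$ has the law of $Y$. Consequently, $\|\langle G(\theta;x),G(\theta;x')\rangle\|_{L^p}\le M_p^{N/p}$ for $p\ge1$.*

*Proof.* The case $\ell=0$ is immediate. For $\ell\ge1$, the variable $2a^2\mathbb 1\{b_\ell>0\}$ has the law of $Z$ and is independent of the other $N-1$ factors. The moment bound follows from (6) by the Minkowski and Cauchy–Schwarz inequalities. ∎

**Lemma 2** (Latała, 1997; in this form, Ahle and Knudsen, 2019, Lemma 3). *If $X_1,\dots,X_m$ are i.i.d. and centered and $p\ge2$, then*
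$$\Big\|\sum_jX_j\Big\|_{L^p}\le C\sup\Big\{\frac ps\Big(\frac mp\Big)^{1/s}\|X_1\|_{L^s}:\ \max(2,p/m)\le s\le p\Big\}.$$

## B Proofs of NTK

### B.1 Proof of Theorem 1

Let $X_j=\langle G(\theta_j;x),G(\theta_j;x')\rangle$ at initialization.

**(a)** Symmetrization, Jensen's inequality for the random signs, and subadditivity of $s\mapsto s^{p/2}$ give
$$\mathbb E\Big|\sum_j(X_j-\mathbb EX_j)\Big|^p\le2^p\,\mathbb E\Big(\sum_jX_j^2\Big)^{p/2}\le2^pmM_p^N.$$
Divide by $m^p$.

**(b)** Put $p=\log(2N/\delta)>1$. If $p\le2$, then $\delta>1/2$ and Chebyshev's inequality suffices. Otherwise let $2\le s\le p$. By (5),
$$M_s\le6(4s+2)^{s-2}\le6^{s/2}(4s)^{s-2}.$$
The width assumption gives $m/p\ge(4s)^{2(N-1)}$. Therefore
$$\frac ps\Big(\frac mp\Big)^{1/s}M_s^{N/s}\le\frac{\sqrt{mp}}{s}\,(4s)^{-(N-1)(s-2)/s}\,6^{N/2}(4s)^{N(s-2)/s}\le4\sqrt{6^Nmp}.$$
Lemmas 1 and 2 now give $\|\hat K_0(x,x')-K(x,x')\|_{L^p}\le C\sqrt{6^Np/m}$. Markov's inequality concludes, since $e^{-p}\le\delta$.

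**(c)** We have $\hat K_0(x,x)=(mD)^{-1}\sum_{j,\ell}Y_{j\ell}$, where $Y_{j\ell}=P_\ell(\theta_j;x)^2$. Under the probability measure with density $Y$, the variable $\log Y$ is a sum of $N$ i.i.d. terms with mean $h$ and variance $v$. The central limit theorem yields
$$\mathbb E[Y\mathbb 1\{Y\le T\}]\to\Phi(s)\qquad\text{for both }T=m/N\text{ and }T=mN^2.$$
Split the average according to the size of $Y_{j\ell}$.

- The terms with $Y_{j\ell}\le m/N$ contribute a mean tending to $\Phi(s)$. For each $\ell$, their average over $j$ has variance at most $m^{-1}(m/N)\mathbb EY=1/N$. By convexity, the same bound holds after averaging over $\ell$.
- The terms with $m/N<Y_{j\ell}\le mN^2$ are nonnegative and contribute a mean tending to zero.
- The probability that some $Y_{j\ell}$ exceeds $mN^2$ is at most $D/N^2$.

This proves (c).

Finally, $\mathbb EY_{j\ell}^2=6^N$. For distinct $k,\ell\ge1$, we have $\mathbb EY_{j0}Y_{j\ell}=2\cdot6^{N-1}$ and $\mathbb EY_{jk}Y_{j\ell}=3\cdot2^2\cdot6^{N-2}$. Both equal $6^N/3$, which gives (2). ∎

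### B.2 Proof of Theorem 2

We first control one neuron on a ball. For a unit vector $x$ and indices in $\{0,\dots,N\}$, define the positive quantities
$$V_k=\varphi_k(b_k)^2+\frac2D,\qquad A_\ell^2=\prod_{k\ne\ell}V_k,\qquad A_{\ell k}^2=\prod_{i\ne\ell,k}V_i,$$
$$B_\ell^2=\frac1D\sum_{k\ne\ell}A_{\ell k}^2,\qquad H^2=\frac1D\sum_\ell A_\ell^2 .$$
For $r\in[0,1]$, let $I_\ell=\mathbb 1\{\ell\ge1,\ |b_\ell|\le r/\sqrt D\}$ and
$$\Xi(x,x')=\frac{12}{D}\sum_\ell\big(I_\ell(x)A_\ell(x)+rB_\ell(x)\big)A_\ell(x').$$
All of these are evaluated at $\theta$.

**Lemma 3.** *If $\theta'$ and $\theta''$ lie within distance $r/\sqrt D$ of $\theta$, then $\|G(\theta';x)\|\le3H(x)$ and*
$$\big|\langle G(\theta';x),G(\theta'';x')\rangle-\langle G(\theta;x),G(\theta;x')\rangle\big|\le\Xi(x,x')+\Xi(x',x).$$

*Proof.* Let $b'$ correspond to $(\theta',x)$, and put $\Delta_k=|b_k'-b_k|$, so that $\sum_k\Delta_k^2\le r^2/D$. By Cauchy–Schwarz,
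$$\varphi_k(b_k')^2\le\big(|\varphi_k(b_k)|+\sqrt2\Delta_k\big)^2\le V_k(1+D\Delta_k^2).$$
Also $\prod_k(1+D\Delta_k^2)\le e$. Hence $|P_\ell(\theta';x)|\le\sqrt{2e}\,A_\ell\le3A_\ell$, which proves the first claim.

The factor $\dot\varphi_\ell$ can change only if $I_\ell=1$. Replacing the factors one at a time gives
$$|P_\ell(\theta';x)-P_\ell(\theta;x)|\le\sqrt{2e}\,I_\ell A_\ell+2\sqrt e\sum_{k\ne\ell}\Delta_kA_{\ell k}\le4(I_\ell A_\ell+rB_\ell),$$
where the last step is Cauchy–Schwarz. The same two bounds hold for $(\theta'',x')$. Insert them into (6). ∎

Next we let the radius depend on the neuron.

**Lemma 4.** *Let $\theta$ be standard Gaussian, $1<p\le3/2$ and $\mu>0$. Set $S=(n^{-1}\sum_iH(x_i)^2)^{1/2}$ and $r=\min(1,\mu S)$. Then, for all unit vectors $x,x'$,*
$$\mathbb ES^{2p}\le CM_p^N,\qquad\mathbb E\,\Xi(x,x')\le C\mu^{2(p-1)}M_p^N .$$

*Proof.* We have $M_p\ge1$ and $\mathbb E|a|^{2p}=2^{1-p}M_p$. Thus $\|V_k\|_{L^p}\le M_p^{1/p}(1+2/D)$ for every $k$. By independence of the factors and Minkowski's inequality,
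$$\|A_\ell\|_{L^{2p}},\ \|B_\ell\|_{L^{2p}},\ \|S\|_{L^{2p}}\ \le\ eM_p^{N/(2p)}.\tag{7}$$
This proves the first claim.

Put $\nu=2(p-1)\in(0,1]$, so that $r\le(\mu S)^\nu$. Since $\nu+2=2p$, Hölder's inequality and (7) give
$$\mathbb E[rB_\ell(x)A_\ell(x')]\le C\mu^\nu M_p^N .$$

It remains to treat $I_\ell$, whose threshold depends on $b_\ell$ itself. Fix $\ell\ge1$. Let $V_\ell^\perp$ and $S^\perp$ be obtained by replacing $w_\ell$ with $w_\ell-b_\ell x$. The new preactivations are centered Gaussians of variance at most one, so $S^\perp$ also satisfies (7).

If $I_\ell(x)=1$, then $b_\ell^2\le1/D$, and the inequality $(s+s')^2\le2s^2+2s'^2$ gives $V_\ell(x_i)\le3V_\ell^\perp(x_i)$ for every $i$. Hence $S\le\sqrt3S^\perp$ on this event, and
$$I_\ell(x)\le\mathbb 1\big\{|b_\ell|\le(\sqrt3\mu S^\perp)^\nu\big\}.$$
The standard Gaussian $b_\ell$ is independent of $(S^\perp,A_\ell(x),A_\ell(x'))$, and $\mathbb P(|b_\ell|\le s)\le s$. Therefore
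$$\mathbb E[I_\ell(x)A_\ell(x)A_\ell(x')]\le\mathbb E\big[(\sqrt3\mu S^\perp)^\nu A_\ell(x)A_\ell(x')\big]\le C\mu^\nu M_p^N,$$
again by Hölder's inequality. Average over $\ell$. ∎

*Proof of Theorem 2.*

**Step 1: choice of $p$.** Let $s=\min\{1/2,\sqrt{2L/(vN)}\}$. Then $L/s+vNs/2\le2L+\sqrt{2vNL}$. By (4) and (5),
$$\omega\le\omega_{1+s}\le\exp\big(\tfrac12vNs^2-s(\log m-hN)\big)\le e^{-L}=\frac{\varepsilon^2}{C_0Q^8}.\tag{8}$$
Choose $p\in[1,3/2]$ with $\omega_p=\omega$. Since $\omega_1=1$, we have $p>1$.

**Step 2: an event at initialization.** The diagonal entries of $\mathbf K$ are at most one, so $\lambda\le1$ and $Q\ge n/(\lambda\delta)\ge1$. Set
$$R=2\sqrt{(n+\|\mathbf y\|^2)/\delta},\qquad\mu=12Q/\sqrt m,$$
and note that $\sqrt nR/\lambda\le2Q$. Define $S_j,r_j,\Xi_j$ from $\theta_j(0)$ as in Lemma 4. Let $\mathcal P=(\mathcal X\cup\{z\})\times\mathcal X$, which has at most $2n^2$ elements.

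By Markov's inequality, each of the following fails with probability at most $\delta/4$.

1. $\|\mathbf e_0\|\le R$. Indeed, $\mathbb E\|\mathbf e_0\|^2\le n+\|\mathbf y\|^2$.
2. $\mu S_j\le1$ for all $j$. The failure probability is at most $Cm\mu^{2p}M_p^N\le CQ^3\omega$, which is at most $\delta/4$ by (8) when $C_0$ is large.
3. $\sum_{\mathcal P}|\hat K_0-K|\le16Q^2\omega^{2/3}$. This uses Theorem 1(a) and $\omega^{1/p}\le\omega^{2/3}$.
4. $\sum_{(x,x')\in\mathcal P}m^{-1}\sum_j\big(\Xi_j(x,x')+\Xi_j(x',x)\big)\le CQ^3\omega$. This uses Lemma 4 and $\mu^{2(p-1)}M_p^N\le12Q\omega$.

We work on the intersection of these events. Let $\zeta$ be the sum of the bounds in items 3 and 4. For large $C_0$, (8) gives
$$\zeta\le\frac{\varepsilon}{8Q^2}\le\frac\lambda2 .$$
Let $\mathcal B_j$ be the closed ball around $\theta_j(0)$ of radius $r_j/\sqrt D=\mu S_j/\sqrt D$.

**Step 3: induction over time.** Suppose that (i) holds and $\theta_j(s)\in\mathcal B_j$ for all $j$ and all times $s\le t$. Then $\eta\sum_{s\le t}\|\mathbf e_s\|\le2R/\lambda$. By (3), Lemma 3 and Cauchy–Schwarz,
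$$\sum_{s\le t}\|\theta_j(s+1)-\theta_j(s)\|\le\frac{3\sqrt nS_j}{\sqrt{Dm}}\cdot\frac{2R}{\lambda}\le\frac{\mu S_j}{\sqrt D}.\tag{9}$$
Thus $\theta_j(t+1)\in\mathcal B_j$.

Integrating along the segment from $\theta(t)$ to $\theta(t+1)$ gives
$$f_{t+1}(x)-f_t(x)=-\eta\,\tilde K_t(x,\mathcal X)\,\mathbf e_t,$$
where
$$\tilde K_t(x,x')=\frac1m\sum_j\int_0^1\big\langle G((1-s)\theta_j(t)+s\theta_j(t+1);x),\,G(\theta_j(t);x')\big\rangle\,ds .$$
This identity is valid for ReLU, because each preactivation is affine on the segment and so has at most one zero or vanishes identically.

The balls are convex, so Lemma 3 and items 3 and 4 yield $\sum_{\mathcal P}|\tilde K_t-K|\le\zeta$. The step size satisfies $\|I-\eta\mathbf K\|\le1-\eta\lambda$. Consequently,
$$\|\mathbf e_{t+1}\|\le(1-\eta\lambda+\eta\zeta)\|\mathbf e_t\|\le(1-\eta\lambda/2)\|\mathbf e_t\|.$$
This closes the induction and proves (i). Lemma 3 with $\theta'=\theta''=\theta_j(t)$, together with items 3 and 4, proves (ii).

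**Step 4: predictions.** Let $\mathbf q_t=f_t(\mathcal X)-f^K_t(\mathcal X)$. Then $\mathbf q_0=0$ and
$$\|\mathbf q_{t+1}\|\le(1-\eta\lambda)\|\mathbf q_t\|+\eta\zeta\|\mathbf e_t\|.$$
It follows that $\|\mathbf q_t\|\le2\zeta R/\lambda\le\varepsilon$ and $\eta\sum_t\|\mathbf q_t\|\le2\zeta R/\lambda^2$. Since $\|K(z,\mathcal X)\|\le\sqrt n$,
$$|f_t(z)-f_t^K(z)|\le\eta\sum_s\big(\sqrt n\|\mathbf q_s\|+\zeta\|\mathbf e_s\|\big)\le\frac{4\sqrt nR\zeta}{\lambda^2}\le8Q^2\zeta\le\varepsilon .$$
This proves (iii).

**Step 5: gradient flow.** Suppose that $\dot\theta_j=-(Dm)^{-1/2}\sum_ie_{t,i}G(\theta_j;x_i)$ almost everywhere. For absolutely continuous $g$, we have $\frac{d}{dt}\sigma(g)=\dot\sigma(g)\dot g$ almost everywhere. Hence $\dot f_t(x)=-\hat K_t(x,\mathcal X)\mathbf e_t$ almost everywhere.

Up to the first time $t_1$ at which some neuron reaches the boundary of its ball, we have $\|\mathbf e_t\|\le e^{-\lambda t/2}\|\mathbf e_0\|$. The integral form of (9) then bounds each displacement by $1-e^{-\lambda t_1/2}$ times the radius, so $t_1=\infty$. Parts (ii) and (iii) follow as above, with $\eta\sum_t$ replaced by $\int dt$. ∎

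### B.3 Proof of Corollary 1

For distinct unit vectors, $|K(x,x')|\le\kappa_2^{N-1}$, and $\kappa_2<1$ by the strict Cauchy–Schwarz inequality. Hence $\mathbf K\to I$ as $N\to\infty$, and $L$ stays bounded. Theorem 2 gives the upper bound.

For the lower bound, take any subsequence along which $(\log m^*-hN)/\sqrt{vN}\to s\in[-\infty,\infty]$. Theorem 1(c) and the requirement at $t=0$ force $\Phi(s)\ge1-\varepsilon$. Thus $s\ge\Phi^{-1}(1-\varepsilon)>0$. ∎

## C Proof of extrapolation failure

We write "w.h.p." for "with probability tending to one". We write $X\preceq e^{cN}$ if, for every $\epsilon>0$, w.h.p. $X\le e^{(c+\epsilon)N}$.

### C.1 Dynamics of one neuron

With one training point, each $w_{jk}$ moves only along $x$. In this appendix, $b_j=(a_j,w_{j1}^\top x,\dots,w_{jN}^\top x)\in\mathbb R^D$ denotes the state of neuron $j$. Its output is
$$u(a,g_1,\dots,g_N)=m^{-1/2}2^{N/2}\,a\prod_k\sigma(g_k),$$
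and the flow reads $\dot b_j=D^{-1}(1-f_t(x))\nabla u(b_j)$.

After the time change $\dot\tau=(1-f_t(x))/D$, the neurons solve the decoupled equations $b'=\nabla u(b)$. The vector field is polynomial on the cone where all $g_k>0$. A solution that starts outside this cone, or reaches its boundary, stays fixed from then on. Let $T(b)\in(0,\infty]$ be the blow-up time of the solution started at $b$.

The next lemma uses the balancedness identity of Du et al. (2018) and a monotonicity argument of the kind used by Lyu and Li (2020).

**Lemma 5.** *Along a solution, the following hold.*

*(a) The output $u$ is nondecreasing. All squared coordinates change by the same amount $\Delta(\tau)$, and $\Delta'=2u$.*

*(b) If $T<\infty$, then $u\to\infty$ as $\tau\uparrow T$.*

*(c) If $u(b(\tau))>0$, then $T-\tau\le\|b(\tau)\|^2/\big(D(D-2)u(b(\tau))\big)$.*

*(d) $T(sb)=s^{-(D-2)}T(b)$ for $s>0$.*

*Proof.* We have $u'=\|\nabla u\|^2$, and each coordinate times the corresponding partial derivative equals $u$. This gives (a). Blow-up forces $\Delta\to\infty$ in finite time, so (a) implies (b).

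For (c), note that once $u>0$, all coordinates are positive and increasing. Put $\rho=\|b\|^2$. Euler's identity $\langle b,\nabla u\rangle=Du$ gives $\rho'=2Du$ and $u'\ge D^2u^2/\rho$. Hence $u\rho^{-D/2}$ is nondecreasing. The positive function $\rho^{1-D/2}$ has derivative $-D(D-2)u\rho^{-D/2}$, so it would reach zero within the stated time. This proves (c).

Part (d) holds because $\nabla u$ is homogeneous of degree $D-1$. ∎

### C.2 Estimates at initialization

The function $\mathcal I(q)=q\Lambda'(q)-\Lambda(q)$ increases strictly from $\log2$ to $h$ on $(0,1)$. Choose $q\in(0,1)$ with $\mathcal I(q)=\alpha$, and set $2\beta=\alpha-\Lambda'(q)$. Strict convexity and $\Lambda(1)=0$ give
$$2\beta=-\Lambda(q)-(1-q)\Lambda'(q)>0.$$
Moreover,
$$m^{1-q}M_q^N=e^{-2q\beta N+o(N)}.\tag{10}$$
Let $H_j$ be the quantity $H(x)$ of Appendix B.2 at $\theta_j(0)$. Put $W=m^{-1}\sum_jH_j^2$, $T_j=T(b_j(0))$ and $T^*=\min_jT_j$.

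**Lemma 6.** *The following hold at initialization.*

*(a) $W\preceq e^{-2\beta N}$.*

*(b) There is $\Delta_0=\Delta_0(\alpha)>0$ such that w.h.p., for all $j$,*
$$m^{-1}(a_j^2+\Delta_0)\prod_k\big(2\sigma(w_{jk}^\top x)^2+2\Delta_0\big)<1/4.$$

*(c) W.h.p., $\max_j\|b_j(0)\|^2\le12D$.*

*(d) $T^*\preceq e^{\beta N}$.*

*(e) W.h.p., a unique index $J$ attains $T^*$, and $T_j\ge\big(1+\frac1{12D^2}\big)T^*$ for all $j\ne J$.*

*Proof.* (a) Subadditivity of $s\mapsto s^q$ gives $\mathbb E(Z+c)^q\le M_q+c^q$ for $c\ge0$. It also gives, for a constant $C_q$,
$$\mathbb EW^q\le m^{1-q}\sum_\ell\mathbb EA_\ell^{2q}\le C_qD\,m^{1-q}\big(M_q+(2/D)^q\big)^N=e^{-2q\beta N+o(N)}.$$
Apply Markov's inequality.

(b) Take $\Delta_0\le1$. By the same moment bound and a union bound, the failure probability is at most $Cm^{1-q}(M_q+(2\Delta_0)^q)^N$. By (10), this tends to zero when $\Delta_0$ is small enough.

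(c) A Chernoff bound gives $\mathbb P(\chi_D^2>12D)\le2^{D/2}e^{-3D}$, and $m\le e^{2N}$ for large $N$.

(d) Fix $q'\in(0,q)$, and let $\mathcal E$ be the event $|\log Y-N\Lambda'(q')|\le N^{2/3}$. Under the measure with density $Y^{q'}/M_{q'}^N$, Chebyshev's inequality shows that $\mathcal E$ has probability tending to one. Undoing the change of measure gives $\mathbb P(\mathcal E)=e^{-N\mathcal I(q')+o(N)}$.

Since $\mathcal I(q')<\alpha$, w.h.p. some neuron has $a_j\ge1$ and a product $Y_{j0}$ satisfying $\mathcal E$. Its output $a_j\sqrt{Y_{j0}/m}$ is at least $e^{N(\Lambda'(q')-\alpha)/2-o(N)}$. Apply Lemma 5(c) and part (c), and let $q'\uparrow q$.

(e) Write $b_j(0)=\sqrt{\rho_j}\,\hat b_j$, where $\rho_j\sim\chi_D^2$ is independent of the direction $\hat b_j$. Let $T_{-j}=\min_{i\ne j}T_i$ and
$$c_j=\big(T(\hat b_j)/T_{-j}\big)^{2/(D-2)},$$
with $c_j=\infty$ if $T(\hat b_j)=\infty$. Then $c_j$ is independent of $\rho_j$. By Lemma 5(d), the event $T_j=T^*<\infty$ coincides with $\rho_j\ge c_j$.

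The $\chi_D^2$ density at $s+1/D$ is at least $e^{-1/(2D)}$ times its value at $s$. The events $\{\rho_j\ge c_j+1/D\}$ are disjoint, since each implies $T_j<T_{-j}$. Therefore
$$\mathbb P(\exists j:\rho_j\ge c_j+1/D)\ge e^{-1/(2D)}\sum_j\mathbb P(\rho_j\ge c_j)\ge e^{-1/(2D)}\,\mathbb P(T^*<\infty)\to1.$$
Let $J$ be this index. For $D\ge4$, on the event in (c),
$$\frac{T_{-J}}{T_J}=\Big(\frac{\rho_J}{c_J}\Big)^{(D-2)/2}\ge\frac{\rho_J}{c_J}\ge1+\frac1{12D^2}.\qquad∎$$

### C.3 Proof of Theorem 3

**Step 1: convergence.** Given the hidden weights, $f_0(x)$ is a centered Gaussian of variance at most $DW$. Hence $f_0(x)\to0$ in probability. By rotation invariance, $f_0(z)\to0$ in probability as well.

The function $F(\tau)=\sum_ju(b_j(\tau))$ is nondecreasing and locally Lipschitz on $[0,T^*)$. W.h.p., $F(0)<1$ and $F\to\infty$ at $T^*$. Let $\tau_\infty<T^*$ be the first solution of $F=1$. The solution of $\dot\tau=(1-F(\tau))/D$ increases to $\tau_\infty$, so the flow converges and $f_\infty(x)=1$.

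**Step 2: bounds for every neuron.** Put $s_j=3\sqrt{D/m}\,H_j$ and
$$\Sigma=\sum_js_j^2=9DW\preceq e^{-2\beta N}.$$
By Lemma 3, $\|\nabla u\|\le s_j$ within distance $D^{-1/2}$ of $b_j(0)$. Neuron $j$ therefore stays in that ball for $\tau\le1/(\sqrt Ds_j)$. Together with Euler's identity and Lemma 6(c), this gives
$$1/T^*\le\sqrt{D\Sigma}\preceq e^{-\beta N},\qquad\max_j|u_j(0)|\le2\sqrt\Sigma\preceq e^{-\beta N}.\tag{11}$$

The gains $u_j(\infty)-u_j(0)$ are nonnegative and sum to $1-f_0(x)$. So w.h.p. $u_j(\infty)\le2$ for all $j$.

Let $\Delta_j$ be the value of $\Delta$ for neuron $j$ at $\tau_\infty$. If $u_j(\infty)>0$ and $\Delta_j>0$, then $4\ge u_j(\infty)^2\ge m^{-1}2^N\Delta_j^D$. Hence $\Delta_j\le m^{1/D}\le5$ for large $N$. Thus w.h.p.
$$\|b_j(\tau_\infty)\|^2\le17D\quad\text{whenever }u_j(\infty)>0.\tag{12}$$

**Step 3: one neuron fits the label.** Call neuron $j$ slow if $s_jT^*\le D^{-1/2}$. A slow neuron stays in its ball until $\tau_\infty$. Since $u'=\|\nabla u\|^2$, the total gain of the slow neurons is at most $T^*\Sigma\preceq e^{-\beta N}$.

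The number of remaining neurons is at most $D(T^*)^2\Sigma\preceq1$. For $j\ne J$, Lemma 6(e) gives $T_j-\tau_\infty\ge T^*/(12D^2)$. Lemma 5(c) and (12) then imply $u_j(\infty)\le204D^2/T^*$. By (11), the gain of each such neuron is $\preceq e^{-\beta N}$, uniformly in $j$. Adding the two groups,
$$\sum_{j\ne J}|u_j(\infty)-u_j(0)|\preceq e^{-\beta N}.$$
All the gains sum to $1-f_0(x)$ and $u_J(0)\to0$, so $u_J(\infty)\to1$. This proves (i).

Next, $\hat K_0(x,x)\le9W\le e^{-\beta N}$ w.h.p. By Euler's identity and (12),
$$\hat K_\infty(x,x)\ge\frac{\|\nabla u(b_J(\tau_\infty))\|^2}{D}\ge\frac{D\,u_J(\infty)^2}{\|b_J(\tau_\infty)\|^2}\ge\frac{u_J(\infty)^2}{17}.$$
This proves (ii).

**Step 4: the prediction at $z$.** Let $g_1,\dots,g_N>0$ be the final preactivations of neuron $J$ at $x$. Since $u_J(\infty)>1/2$ w.h.p., Lemmas 5(a) and 6(b) force $\Delta_J>\Delta_0$. Hence $g_k^2\ge\Delta_0$ for all $k$. By (12), $\sum_kg_k^2\le34N$. Jensen's inequality now gives, w.h.p.,
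$$U:=\frac1N\sum_kg_k^{-2}\in[1/34,\ 1/\Delta_0].\tag{13}$$

The variables $\xi_{jk}=w_{jk}^\top\bar x$ do not change during training. They are independent standard Gaussians, independent of all $b_j(0)$. Condition on all $b_j(0)$, which determine $J$ and the $g_k$, and on all $\xi_{jk}$ with $j\ne J$. Then $f_\infty(z)$ equals a fixed number plus
$$u_J(\infty)\,(1+1/N)^{-N/2}\prod_{k=1}^N\sigma\Big(1+\frac{\xi_{Jk}}{\sqrt N g_k}\Big).\tag{14}$$

W.h.p., $\max_k|\xi_{Jk}|\le\log N$. On this event, the logarithm of the product is
$$\sum_k\frac{\xi_{Jk}}{\sqrt Ng_k}-\frac1{2N}\sum_k\frac{\xi_{Jk}^2}{g_k^2}+O_\alpha\Big(\frac{\log^3N}{\sqrt N}\Big).$$
The first sum equals $\sqrt U\xi$, where $\xi$ is conditionally standard Gaussian. The subtracted term has conditional mean $U/2$ and conditional variance $O_\alpha(1/N)$. Therefore (14) equals
$$\exp\big(\sqrt U\,\xi-(1+U)/2\big)+o_{\mathbb P}(1).$$

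By (13), this lognormal variable has a conditional density bounded by a constant depending only on $\alpha$. For every deterministic sequence $c_N$, it follows that
$$\limsup_{N\to\infty}\mathbb P(|f_\infty(z)-c_N|\le\varepsilon)\le C_\alpha\varepsilon .$$
Finally, by Step 1,
$$f_\infty^K(z)=f_0(z)+K(z,x)(1-f_0(x))=K(z,x)+o_{\mathbb P}(1).$$
Taking $c_N=K(z,x)$ and enlarging $C_\alpha$ proves (iii). ∎

## D Limitations

The results concern the ReLU product architecture (1) with Gaussian initialization, which is the one analyzed by Wu et al. They do not cover skip connections or normalization layers. The dependence of (4) on $n$, $\lambda$, $\varepsilon$ and $\delta$ is not optimized. The prediction guarantee holds for each fixed ray, and we do not claim it simultaneously for all directions. Theorem 3 treats gradient flow on one training point. This suffices to show that the exponent $2-\gamma$ cannot be lowered, but it does not describe training on general datasets below the threshold.
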